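\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cP{\mathcal P}
\def\cX{\mathcal X}
\def\HS{\mathcal L_2^0}
\def\eps{\varepsilon}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title[An integrated Lipschitz condition]{Path-dependent stochastic evolution equations under an integrated Lipschitz condition}
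\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stochastic evolution equations with a coercive linear part and with drift and diffusion given by non-anticipative maps of the path. We prove existence, uniqueness and Lipschitz dependence on the data when these maps are merely Lipschitz from the uniform norm into $L^1$ and $L^2$ in time, respectively, with an arbitrary deterministic constant. In this class no Gr\"onwall-type bound need hold, and the Picard iteration may diverge. The proof rests on the fact that such a map keeps its Lipschitz constant under decreasing weights. For integrated moduli of continuity we prove uniqueness below a logarithmic threshold, whose constant is optimal when the noise contains no unbounded operator. As an application, for convex control domains and G\^ateaux differentiable coefficients, we obtain the maximum principle of Liu, Song and Wang without any hypothesis on the representing measures of the path derivatives.
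\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the \emph{path-dependent stochastic evolution equation} (PSEE for short)
\begin{equation}\label{psee}
\left\{\begin{aligned}
dx(t)&=\big[A(t)x(t)+b(t,x)\big]dt+\big[B(t)x(t)+\sigma(t,x)\big]dw(t),\quad t\in[0,T],\\
x(t)&=\gamma(t),\quad t\in[-K,0],
\end{aligned}\right.
\end{equation}
in a Hilbert space $H$. Here $w$ is a cylindrical $Q$-Wiener process, $(A,B)$ is a coercive pair of random unbounded operators, and the random coefficients $b(t,x)$, $\sigma(t,x)$ depend only on the restriction of the path $x$ to $[-K,t]$. Write $|x|_{\infty,t}=\sup_{s\le t}\|x(s)\|_H$. We ask whether \eqref{psee} is well posed under the \emph{integrated Lipschitz condition}
\begin{equation}\label{IL}
\int_0^T\|b(t,x)-b(t,x')\|\,dt+\Big(\int_0^T\|\sigma(t,x)-\sigma(t,x')\|^2dt\Big)^{1/2}\le L\,|x-x'|_{\infty,T},
\end{equation}
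with no restriction on the size of the constant $L$.

The question is suggested by the work of Liu, Song and Wang \cite{LSW}, who solve \eqref{psee} under either of two incomparable conditions. Their condition (A4) bounds the increments of the coefficients at each time by the uniform norm of $x-x'$. Their condition (A4$'$) bounds the $L^2$ norm in time of these increments by the $L^2$ norm of $x-x'$. For their maximum principle they add a hypothesis (H5) on the representing measures of the path derivatives, which makes the derivatives satisfy both conditions. Condition \eqref{IL} takes the weaker side from each. For deterministic $\sigma$ in finite dimensions, its second half says exactly that $x\mapsto\int_0^\cdot\sigma(t,x)dw(t)$ is Lipschitz for the norm $(\E|x|_{\infty,T}^2)^{1/2}$, as one sees by testing with deterministic paths.

The Lipschitz theory of path-dependent equations goes back to It\^o and Nisio \cite{IN}; see \cite{MP,Pr} for its semimartingale form and \cite{Ro,LSW,Ch} for Hilbert spaces. The conditions used there imply, for a Wiener driver, a bound of Gr\"onwall type,
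\begin{equation}\label{gron}
\int_0^t\|\sigma(s,x)-\sigma(s,x')\|^2ds\le\int_{[0,t]}|x-x'|^2_{\infty,s}\,dF(s),\quad t\in[0,T],
\end{equation}
or its analogue for mild solutions, where the increasing process $F$ does not depend on $x$ and $x'$. The one-sided and non-Lipschitz theories in \cite{RS,Zh} also lead to inequalities of Gr\"onwall or Bihari type, and in \cite{KPSTW,Is} a contraction is obtained from a fixed exponential weight. Under \eqref{IL} there need be no such $F$. The Lipschitz constant need not become small on short intervals, and the Picard iteration can diverge (Example~\ref{ex:picard}). Inserting two solutions into \eqref{IL} only bounds their distance by a multiple of itself.

Our first result is that \eqref{IL} nevertheless gives existence, uniqueness and Lipschitz dependence on the data (Theorems~\ref{thm:apriori} and~\ref{thm:wp}). To our knowledge this is new even for $H=\R$ and $A=B=0$. We prove it under a weaker condition, in which the drift is Lipschitz for the full energy norm, and the diffusion for any of the critical norms interpolating between the uniform norm and the energy norm. The energy norm itself has to be excluded for the diffusion.

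Our second result shows how far \eqref{IL} can be relaxed as regards uniqueness. Suppose that the two terms on its left-hand side are bounded by deterministic moduli $\vartheta_b$ and $\vartheta_\sigma$ of $|x-x'|_{\infty,T}$. When $B=0$, uniqueness holds if
\begin{equation}\label{thr}
\liminf_{\delta\downarrow0}\frac1{\log(1/\delta)}\Big(\frac{\vartheta_b(\delta)}{\delta}+\frac12\frac{\vartheta_\sigma(\delta)^2}{\delta^2}\Big)<1,
\end{equation}
and it can fail when the limit equals $1$ (Theorem~\ref{thm:log} and Proposition~\ref{prop:sharp}). So the borderline is a constant, and not Osgood's integral test. For $B\ne0$ we prove uniqueness with a larger factor in place of $\frac12$. We make no claim about existence under \eqref{thr}.

Both results come from a deterministic inequality. If $G$ is non-anticipative and $L$-Lipschitz from the uniform norm into $L^r(0,T)$, then
\begin{equation}\label{hardy}
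\int_0^T\Big(\frac{\|G(x)(t)-G(x')(t)\|}{|x-x'|_{\infty,t}}\Big)^r dt\le L^r
\end{equation}
(Corollary~\ref{cor:count}). Thus every pair of paths has its own Gr\"onwall clock, with uniformly bounded total mass. To prove this we linearize $G$ on a finite-dimensional family of paths and average over Markovian random signs. For linear $G$, the averaging is a real form of the familiar fact that $e^{-|s-t|}$ is a contractive Schur multiplier. The role of a gap between two time exponents is reminiscent of the Christ--Kiselev lemma \cite{CK}. For \eqref{thr} we need a version of \eqref{hardy} at a finite scale, for which we adapt a smoothing estimate of Begun \cite{Be}.

Finally, we return to the recursive control problem of \cite{LSW}, with a convex control domain. For G\^ateaux differentiable coefficients satisfying an integrated Lipschitz condition, we show that the adjoint equation is well posed and that the maximum principle holds without (H5) (Theorems~\ref{thm:adj} and~\ref{thm:smp}). The adjoint equation is an anticipated backward equation whose running terminal term depends on the solution. We solve it by duality, in the spirit of Hu and Peng \cite{HP}, who treated finite-dimensional systems with deterministic coefficients. The backward analogue of our well-posedness theorem is false in general (Example~\ref{ex:back}).

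Section~\ref{sec:pre} fixes the notation and recalls the linear theory. Section~\ref{sec:weights} contains the inequalities for non-anticipative maps, which are applied to \eqref{psee} in Section~\ref{sec:psee}. The control problem is treated in Section~\ref{sec:smp}, and examples are given in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}

Let $V\subset H\subset V^*$ be a Gelfand triple of real separable Hilbert spaces, with duality product $\langle\cdot,\cdot\rangle_*$. The case $V=H=\R^d$ is included. Let $(\Omega,\cF,\mathbb F,P)$ be a filtered probability space satisfying the usual conditions, with $\cF_t=\cF_0$ for $t<0$. Let $w$ be a cylindrical $Q$-Wiener process for $\mathbb F$ on a separable Hilbert space $\mathcal K$, and let $\HS$ be the space of Hilbert--Schmidt operators from $Q^{1/2}(\mathcal K)$ to $H$. The following condition is in force throughout.

\begin{itemize}
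\item[(A1)] The maps $A:[0,T]\times\Omega\to\mathcal L(V,V^*)$ and $B:[0,T]\times\Omega\to\mathcal L(V,\HS)$ are such that $Au$ and $Bu$ are progressively measurable for all $u\in V$. There are constants $\alpha>0$ and $\lambda,C_A,C_B\ge0$ with
\[
2\langle A(t)u,u\rangle_*+\|B(t)u\|^2_{\HS}\le-\alpha\|u\|_V^2+\lambda\|u\|_H^2,\qquad \|A(t)\|\le C_A,\qquad\|B(t)\|\le C_B .
\]
\end{itemize}

Let $\cC=C([-K,T];H)$ and $\cE=\{x\in\cC: x|_{[0,T]}\in L^2(0,T;V)\}$. For $2\le m<\infty$ let $V_m=[H,V]_{2/m}$ be the interpolation space, so that $V_2=V$ and $\|u\|_{V_m}\le\|u\|_H^{1-2/m}\|u\|_V^{2/m}$. For a path $x$, not necessarily continuous, set
\[
|x|_\infty=\sup_{t\in[-K,T]}\|x(t)\|_H,\qquad |x|_m=\max\big\{|x|_\infty,\|x\|_{L^m(0,T;V_m)}\big\},\qquad |x|_{m,t}=|\I_{[-K,t]}x|_m .
\]
Then $|x|_\infty\le|x|_m\le|x|_2$. For $x\in\cE$ the function $t\mapsto|x|_{m,t}$ is continuous and nondecreasing. We use the following Banach spaces.

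\begin{itemize}
\item $\cX$ consists of the adapted processes with paths in $\cE$ such that $\|x\|_\cX^2=\E|x|_2^2<\infty$.
\item $\cD$ consists of the progressively measurable $g=(g_1,g_2,g_3)$ with values in $H\times V^*\times\HS$ such that $\|g\|_\cD^2=\E\,[g]_{(0,T]}^2<\infty$, where for an interval $I$
\[
[g]_I=\|g_1\|_{L^1(I;H)}+\|(g_2,g_3)\|_{L^2(I;V^*\times\HS)}.
\]
\item $L^2_{\mathbb F}(0,T;E)$ consists of the square integrable progressively measurable $E$-valued processes.
\end{itemize}
Initial paths $\gamma$ belong to $L^2(\cF_0;C([-K,0];H))$, whose norm is written $\|\gamma\|$.

We need It\^o's formula in the following form (\cite{GK}, \cite[Lemma 2.1]{LSW}). Let $v\in L^2_{\mathbb F}(0,T;V)$ satisfy $v(t)=v(0)+\int_0^tv^*ds+R(t)+M(t)$. Here $v^*\in L^2_{\mathbb F}(0,T;V^*)$, $R$ is an adapted c\`adl\`ag $H$-valued process of finite variation, and $M$ is a continuous $H$-valued local martingale. Then $v$ has a c\`adl\`ag $H$-valued version, and
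\begin{equation}\label{ito}
d\|v(t)\|_H^2=2\langle v^*,v\rangle_*dt+\langle v(t)+v(t-),dR(t)\rangle_H+2\langle v,dM\rangle_H+d\langle M\rangle .
\end{equation}

\begin{lemma}\label{lem:lin}
For every initial path $\gamma$ and every $g\in\cD$, the equation
\[
dx=(Ax+g_1+g_2)dt+(Bx+g_3)dw,\qquad x=\gamma\ \text{ on }[-K,0],
\]
has a unique solution $x=S(\gamma,g)\in\cX$. There is a constant $C_0>0$, depending only on $T$ and the constants in (A1), such that for every stopping time $\tau\le T$,
\[
\big\||x|_{2,\tau}\big\|_{L^2(\Omega)}\le C_0\Big(\|\gamma\|+\big\|[g]_{(0,\tau]}\big\|_{L^2(\Omega)}\Big).
\]
\end{lemma}

\begin{proof}
For $\tau=T$ this is the classical theory of \cite{KR}. The term $g_1$ is handled by the bound $\int_0^T|\langle g_1,x\rangle_H|dt\le|x|_\infty\|g_1\|_{L^1}$ and by density. For general $\tau$, replace $g$ by $\I_{(0,\tau]}g$, which does not change the solution on $[-K,\tau]$.
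\end{proof}

\section{Non-anticipative maps and decreasing weights}\label{sec:weights}

This section is deterministic. Let $E$ be a Banach space and $1\le r<\infty$. A map $G:\cE\to L^r(0,T;E)$ is \emph{non-anticipative} if $x=x'$ on $[-K,t]$ implies $G(x)=G(x')$ a.e.\ on $[0,t]$.

Given $0=t_0<t_1<\dots<t_n\le T$, put $I_k=(t_{k-1},t_k]$. A \emph{step weight} is a function $\rho$ equal to $\rho_1$ on $[-K,t_1]$ and to $\rho_k$ on $I_k$, where $\rho_1\ge\dots\ge\rho_n>0$. For small $h>0$ let
\[
\psi_1=1,\qquad\psi_{k+1}(t)=\min\{1,(t-t_k)^+/h\},\qquad\chi_k=\psi_k-\psi_{k+1},\qquad 1\le k\le n .
\]
The functions $\chi_k$ are continuous and nonnegative. Their sum is at most $1$, and equals $1$ on $[-K,t_n]$. Moreover, $\chi_k(t)=0$ for $t\ge t_k+h$, and also for $t\le t_{k-1}$ if $k\ge2$.

\begin{lemma}\label{lem:signs}
Let $v_1,\dots,v_n\in L^r(0,t_n;E)$, with $v_k=0$ a.e.\ on $[0,t_{k-1}]$. Then, for every step weight $\rho$,
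\[
\Big\|\rho\sum_{k=1}^nv_k\Big\|_{L^r}\le\max_{a\in\{-1,1\}^n}\Big\|\sum_{k=1}^na_k\rho_kv_k\Big\|_{L^r}.
\]
\end{lemma}

\begin{proof}
Let $\eta_2,\dots,\eta_n$ be independent random signs with $\E\eta_k=\rho_k/\rho_{k-1}$. Put $a_1=1$ and $a_k=\eta_2\cdots\eta_k$, so that $\E[a_ia_k]=\rho_i/\rho_k$ for $k\le i$. Let $a(\cdot)$ be the function equal to $a_i$ on $I_i$. On $I_i$ the functions $v_k$ with $k>i$ vanish, and hence
\[
\E\Big[a(\cdot)\sum_ka_k\rho_kv_k\Big]=\rho\sum_kv_k .
\]
Since multiplication by $a(\cdot)$ is an isometry of $L^r$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:weight}
Let $m\in[2,\infty]$, and let $G:\cE\to L^r(0,T;E)$ be non-anticipative with
\begin{equation}\label{Glip}
\|G(x)-G(x')\|_{L^r}\le L|x-x'|_m,\qquad x,x'\in\cE .
\end{equation}
Let $\rho$ be a step weight with $t_n=T$, or a positive continuous nonincreasing function which is constant on $[-K,0]$. Then
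\[
\|\rho\,(G(x)-G(x'))\|_{L^r}\le L|\rho\,(x-x')|_m,\qquad x,x'\in\cE .
\]
\end{theorem}

\begin{proof}
By uniform approximation it suffices to treat step weights. Let $d=x-x'$ and
\[
g(\xi)=G\Big(x'+\sum_k\xi_k\chi_kd\Big),\qquad\xi\in\R^n .
\]
Then $\|g(\xi+a)-g(\xi)\|_{L^r}\le L|\sum_ka_k\chi_kd|_m$, and the restriction of $g(\xi)$ to $[0,t_{k-1}]$ does not depend on $\xi_k$. Both properties pass to the convolution $\bar g$ of $g$ with a smooth compactly supported probability density. With $\mathbf 1=(1,\dots,1)$, set
\[
v_k=\int_0^1\partial_k\bar g(s\mathbf 1)\,ds .
\]
Then $v_k=0$ on $[0,t_{k-1}]$ and $\sum_kv_k=\bar g(\mathbf1)-\bar g(0)$. For $a\in\{-1,1\}^n$,
\[
\Big\|\sum_ka_k\rho_kv_k\Big\|_{L^r}\le L\Big|\sum_ka_k\rho_k\chi_kd\Big|_m\le L|\rho^hd|_m,\qquad\text{where }\rho^h=\sum_k\rho_k\chi_k .
\]
We apply Lemma~\ref{lem:signs} and let the density shrink to a point. This gives
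\[
\|\rho\,(G(x)-G(x'))\|_{L^r}\le L|\rho^hd|_m .
\]
The function $\rho^h$ equals $\rho$ outside the intervals $(t_k,t_k+h)$, and on such an interval it is at most $\rho(t_k)$. By the continuity of $d$ and dominated convergence, $\limsup_{h\to0}|\rho^hd|_m\le|\rho d|_m$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $G$ be as in Theorem~\ref{thm:weight} and let $x,x'\in\cE$.
\begin{itemize}
\item[(i)] Let $0=t_0<\dots<t_n\le T$ and $0<N_1\le\dots\le N_n$, with $N_k\ge|x-x'|_{m,t_k}$. Then
\[
\sum_{k=1}^n\frac{\|G(x)-G(x')\|_{L^r(I_k)}}{N_k}\le L\,n^{1-\frac1r+\frac1m}.
\]
\item[(ii)] If $m=\infty$, then \eqref{hardy} holds, with the convention $0/0=0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $\rho_k=1/N_k$. If $t_n<T$, give $\rho$ a small value on $(t_n,T]$ and let this value tend to $0$. Since $|\rho(x-x')|_{m,t_n}\le n^{1/m}$, Theorem~\ref{thm:weight} bounds the $\ell^r$ norm of the $n$ ratios by $Ln^{1/m}$. H\"older's inequality concludes.

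(ii) Take $\rho(t)=(\eps+|x-x'|_{\infty,t\vee0})^{-1}$ and let $\eps\downarrow0$.
\end{proof}

The constant in \eqref{hardy} cannot be improved, since \eqref{hardy} implies \eqref{Glip}. The next result uses the oscillation of $G$ at a single scale $\delta$. A \emph{modulus} is a nondecreasing function $\vartheta:[0,\infty)\to[0,\infty)$ with $\vartheta(0+)=0$.

\begin{proposition}\label{prop:scale}
Let $G$ be non-anticipative, with $\|G(x)-G(x')\|_{L^r}\le\vartheta(|x-x'|_\infty)$ on $\cE$ for a modulus $\vartheta$. Let $\Lambda\ge10$, $\delta=e^{-\Lambda}$ and $\eps=\delta\Lambda^4$. If $\tau\in(0,T]$, $x=x'$ on $[-K,0]$ and $|x-x'|_{\infty,\tau}\le1$, then
\[
\Big(\int_0^\tau\Big(\frac{\|G(x)(t)-G(x')(t)\|_E}{\eps\vee|x-x'|_{\infty,t}}\Big)^rdt\Big)^{1/r}\le e^{7/\Lambda}\,\frac{\vartheta(\delta)}{\delta}.
\]
\end{proposition}

\begin{proof}
Put $d=x-x'$, $N(t)=\eps\vee|d|_{\infty,t}$ and $\ell=\vartheta(\delta)/\delta$. Note that $\eps<1$.

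\emph{Step 1. Reduction to finite dimension.} For $k\ge1$ let $t_k$ be the minimum of $\tau$ and the first time at which $N=\eps e^{k/\Lambda}$. Let $n$ be the first index with $t_n=\tau$. Then $n\le1+\Lambda\log(1/\eps)\le\Lambda^2$. Set $N_k=\eps e^{(k+1)/\Lambda}$ and $\rho_k=1/N_k$, so that $1/N\le e^{2/\Lambda}\rho$ on $[0,\tau]$. Choose $h$ so small that $\|d(t)\|_H\le N_k$ whenever $\chi_k(t)\neq0$, and define
\[
g(\xi)=G\Big(x'+\sum_k\xi_kN_k^{-1}\chi_kd\Big)\Big|_{[0,\tau]},\qquad\xi\in\R^n .
\]
With $\mathbf N=(N_1,\dots,N_n)$, we have $g(\mathbf N)-g(0)=G(x)-G(x')$ on $[0,\tau]$. Also $\|g(\xi)-g(\xi')\|_{L^r}\le\vartheta(\|\xi-\xi'\|_{\ell^\infty})$. So $g$ is continuous, and dividing a segment into pieces of length at most $\delta$ gives
\begin{equation}\label{coarse}
\|g(\xi)-g(\xi')\|_{L^r}\le\ell\,\big(\|\xi-\xi'\|_{\ell^\infty}+\delta\big).
\end{equation}

\emph{Step 2. Smoothing} (cf.\ \cite{Be}). Let $R=\delta\Lambda^3$, and let $\bar g(\xi)$ be the average of $g$ over $\xi+[-R,R]^n$. Then $\bar g$ is of class $C^1$, and $\|\bar g(\xi)-g(\xi)\|_{L^r}\le\ell(R+\delta)$ by \eqref{coarse}.

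Fix $a\in\{-1,1\}^n$. Let $\Sigma$ be the union of the $n$ faces through which lines of direction $a$ enter $[-R,R]^n$, and let $y+s(y)a$ be the exit point of the line entering at $y\in\Sigma$. The normal component of $a$ has absolute value $1$ on every face. Therefore $y\mapsto y+s(y)a$ carries the surface measure of $\Sigma$ to that of the opposite faces, and $\int_\Sigma s(y)dy=(2R)^n$. It follows that
\[
\sum_ka_k\partial_k\bar g(\xi)=(2R)^{-n}\int_\Sigma\big[g(\xi+y+s(y)a)-g(\xi+y)\big]dy .
\]
As $\Sigma$ has measure $n(2R)^{n-1}$, \eqref{coarse} bounds the norm of this expression by $\ell(1+n\delta/(2R))$.

\emph{Step 3. Conclusion.} Put $v_k=N_k\int_0^1\partial_k\bar g(s\mathbf N)ds$. As before, $v_k=0$ on $[0,t_{k-1}]$ and $\sum_kv_k=\bar g(\mathbf N)-\bar g(0)$. By Lemma~\ref{lem:signs}, Step 2 and the bound $\rho\le1/\eps$,
\[
\|\rho\,(g(\mathbf N)-g(0))\|_{L^r}\le\ell\Big(1+\frac{n\delta}{2R}+\frac{2(R+\delta)}{\eps}\Big)\le\ell\Big(1+\frac5\Lambda\Big).
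\]
Together with $1/N\le e^{2/\Lambda}\rho$, this proves the claim.
\end{proof}

\section{Well-posedness of PSEEs}\label{sec:psee}

\subsection{The integrated Lipschitz condition}

We use the following conditions on the coefficients.

\begin{itemize}
\item[(A2)] For almost every $\omega$, the maps $x\mapsto b(\cdot,x)$ and $x\mapsto\sigma(\cdot,x)$ are non-anticipative from $\cE$ to $L^1(0,T;H)$ and $L^2(0,T;\HS)$, respectively. For $x\in\cX$ the process
\[
\mathbf G(x)=(b(\cdot,x),0,\sigma(\cdot,x))
\]
has a progressively measurable version, and $\mathbf G(0)\in\cD$.
\item[(A3)] There are constants $L>0$ and $m\in(2,\infty]$ such that, almost surely, for all $x,x'\in\cE$,
\[
\|b(\cdot,x)-b(\cdot,x')\|_{L^1(0,T;H)}\le L|x-x'|_2,\qquad\|\sigma(\cdot,x)-\sigma(\cdot,x')\|_{L^2(0,T;\HS)}\le L|x-x'|_m .
\]
\end{itemize}
Condition \eqref{IL} implies (A3) with $m=\infty$. Under (A2)--(A3) the map $\mathbf G:\cX\to\cD$ is $2L$-Lipschitz. A \emph{solution} of \eqref{psee} is a process $x\in\cX$ with $x=S(\gamma,\mathbf G(x))$. More generally, we allow a forcing term $g\in\cD$:
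\begin{equation}\label{forced}
x=S(\gamma,\mathbf G(x)+g).
\end{equation}
We begin with the \emph{a priori} estimate.

\begin{theorem}\label{thm:apriori}
Assume (A1)--(A3). Let $x,x'\in\cX$ solve \eqref{forced} with data $(\gamma,g)$ and $(\gamma',g')$. Then
\begin{equation}\label{apriori}
\|x-x'\|_\cX\le C_*\big(\|\gamma-\gamma'\|+\|g-g'\|_\cD\big),
\end{equation}
where $C_*=2^{1+(4C_0L)^s}C_0$ and $\frac1s=\frac12-\frac1m$.
\end{theorem}

\begin{proof}
Fix $\eps>0$, and put $D=\mathbf G(x)-\mathbf G(x')$, $N(t)=\eps+|x-x'|_{2,t}$ and $\eta=1/(2C_0)$. Define $\tau_0=0$ and
\[
\tau_k=\inf\big\{t\in[\tau_{k-1},T]:[D]_{(\tau_{k-1},t]}\ge\eta N(t)\big\}\wedge T .
\]
Both sides of the defining inequality are continuous and adapted, so the $\tau_k$ are stopping times. They increase strictly until they reach $T$, and
\begin{equation}\label{piece}
[D]_{(\tau_{k-1},\tau_k]}\le\eta N(\tau_k),\qquad\text{with equality if }\tau_k<T .
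\end{equation}

Fix $\omega$ such that $\tau_n<T$. We apply Corollary~\ref{cor:count}(i) with $t_k=\tau_k$ and $N_k=N(\tau_k)$, once to $b$ (with $r=1$ and the norm $|\cdot|_2$) and once to $\sigma$ (with $r=2$ and the norm $|\cdot|_m$). By \eqref{piece},
\[
n\eta=\sum_{k=1}^n\frac{[D]_{(\tau_{k-1},\tau_k]}}{N(\tau_k)}\le Ln^{\frac12}+Ln^{\frac12+\frac1m}\le2Ln^{1-\frac1s}.
\]
Thus $n\le(4C_0L)^s$. Consequently $\tau_{n_0}=T$ almost surely, for the deterministic index $n_0=\lfloor(4C_0L)^s\rfloor+1$.

Let $c_k=\|N(\tau_k)\|_{L^2(\Omega)}$, which is finite, and let $c=\eps+C_0(\|\gamma-\gamma'\|+\|g-g'\|_\cD)$. Since $x-x'=S(\gamma-\gamma',D+g-g')$, Lemma~\ref{lem:lin} and \eqref{piece} give
\[
c_k\le c+\frac12\sum_{j=1}^kc_j,\qquad\text{that is,}\qquad c_k\le2c+\sum_{j=1}^{k-1}c_j .
\]
By induction, $c_k\le2^kc$. It remains to take $k=n_0$ and let $\eps\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:wp}
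Assume (A1)--(A3). For every initial path $\gamma$ and every $g\in\cD$, equation \eqref{forced} has a unique solution in $\cX$. In particular, this holds for the PSEE \eqref{psee}.
\end{theorem}

\begin{proof}
Uniqueness follows from \eqref{apriori}. For existence we use the method of continuation. Call $\theta\in[0,1]$ admissible if $x=S(\gamma,\theta\mathbf G(x)+g)$ has a solution $\Psi_\theta(g)\in\cX$ for every $g\in\cD$. By Lemma~\ref{lem:lin}, $0$ is admissible.

Let $\theta$ be admissible. Theorem~\ref{thm:apriori}, applied to $\theta\mathbf G$, shows that $\Psi_\theta$ is $C_*$-Lipschitz. Hence, for $0<h\le1/(4LC_*)$, the map $X\mapsto\Psi_\theta(h\mathbf G(X)+g)$ is a contraction of $\cX$. Its fixed point solves the equation with parameter $\theta+h$. After finitely many steps we reach $\theta=1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:wp} contains \cite[Theorem 3.2 and Remark 3.1]{LSW}. The proof never uses that the middle component of $\mathbf G$ is zero. So one may add a non-anticipative $V^*$-valued drift which is Lipschitz from $|\cdot|_m$ into $L^2(0,T;V^*)$.
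\end{remark}

\begin{remark}
The value $m=2$ cannot be allowed, because of the classical parabolicity condition. On the circle, take $A=\partial_\zeta^2$, $B=0$, a scalar Wiener process, and $\sigma(t,x)=\beta\partial_\zeta x(t)$ with $\beta^2>2$. The Fourier coefficients of a solution satisfy $\E|x_j(t)|^2=e^{(\beta^2-2)j^2t}|x_j(0)|^2$, so some initial data in $L^2$ admit no solution in $\cX$.
\end{remark}

\subsection{The threshold for uniqueness}

We now replace (A3) by the following condition.

\begin{itemize}
\item[(A4)] There are deterministic moduli $\vartheta_b,\vartheta_\sigma$ such that, almost surely, for all $x,x'\in\cE$,
\[
\|b(\cdot,x)-b(\cdot,x')\|_{L^1}\le\vartheta_b(|x-x'|_\infty),\qquad\|\sigma(\cdot,x)-\sigma(\cdot,x')\|_{L^2}\le\vartheta_\sigma(|x-x'|_\infty).
\]
\end{itemize}
As in \eqref{coarse}, $\mathbf G$ then grows at most linearly, so it still maps $\cX$ into $\cD$. Put $\varkappa=1+C_B^2/\alpha$ and
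\[
c_*=\liminf_{\delta\downarrow0}\frac1{\log(1/\delta)}\Big(\frac{\vartheta_b(\delta)}\delta+\frac\varkappa2\,\frac{\vartheta_\sigma(\delta)^2}{\delta^2}\Big).
\]
When $B=0$ we take $C_B=0$, so that $\varkappa=1$.

\begin{theorem}\label{thm:log}
Assume (A1), (A2) and (A4). If $c_*<1$, then \eqref{psee} has at most one solution for each initial path.
\end{theorem}

\begin{proof}
Let $x,x'$ be two solutions. Put $\hat x=x-x'$, $\hat b=b(\cdot,x)-b(\cdot,x')$, $\hat\sigma=\sigma(\cdot,x)-\sigma(\cdot,x')$ and $\tau=\inf\{t:\|\hat x(t)\|_H\ge1\}\wedge T$. Fix $c$ and $\nu\in(0,1)$ with $c_*<c<1-\nu$. With $\Lambda,\delta,\eps$ as in Proposition~\ref{prop:scale}, set
\[
N(t)=\eps\vee|\hat x|_{\infty,t},\qquad\Gamma(t)=\int_0^t\Big(\lambda+\frac{2\|\hat b\|_H}{N}+\frac{\varkappa\|\hat\sigma\|_{\HS}^2}{N^2}\Big)ds .
\]
By that proposition, along a deterministic sequence $\delta\downarrow0$ we have, almost surely,
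\begin{equation}\label{budget}
\Gamma(\tau)\le\lambda T+e^{14/\Lambda}\Big(\frac{2\vartheta_b(\delta)}\delta+\frac{\varkappa\vartheta_\sigma(\delta)^2}{\delta^2}\Big)\le2c\Lambda .
\end{equation}

We use \eqref{ito}, (A1) and the bound $2\langle B\hat x,\hat\sigma\rangle\le\alpha\|\hat x\|_V^2+\alpha^{-1}C_B^2\|\hat\sigma\|^2$. They give a continuous local martingale $M$ with $M(0)=0$ such that
\[
\eps^2+\|\hat x(t)\|_H^2\le Y(t):=\eps^2+\int_0^tN^2d\Gamma+M(t).
\]
Let $\bar Y(t)=\sup_{s\le t}Y(s)$, so that $N^2\le\bar Y$. Consider the Az\'ema--Yor transform \cite{AY}
\[
U=(1-\nu)\bar Y^\nu+\nu\bar Y^{\nu-1}Y
\]
(see \cite{Ge} for sharp stochastic Gr\"onwall inequalities of this kind). Since $d\bar Y$ is carried by $\{Y=\bar Y\}$, we have $dU=\nu\bar Y^{\nu-1}dY$. The drift of $U$ is therefore at most $\nu\bar Y^\nu d\Gamma\le\frac\nu{1-\nu}Ud\Gamma$. Hence $U\exp(-\frac\nu{1-\nu}\Gamma)$ is a nonnegative supermartingale starting from $\eps^{2\nu}$. By \eqref{budget},
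\[
(1-\nu)\,\E|\hat x|_{\infty,\tau}^{2\nu}\le\E U(\tau)\le\eps^{2\nu}e^{2\nu c\Lambda/(1-\nu)}=\big(\Lambda^4\delta^{1-c/(1-\nu)}\big)^{2\nu}.
\]
The right-hand side tends to $0$. So $\hat x=0$ on $[0,\tau]$, which forces $\tau=T$.
\end{proof}

The constant $1$ is optimal, however it is shared between drift and diffusion. The example combines the borderline case of Nagumo's criterion \cite{Na} with a random phase in the manner of Tsirelson \cite{Ts}.

\begin{proposition}\label{prop:sharp}
Let $c_b,c_\sigma\ge0$ with $c_b+c_\sigma/2=1$. Take $V=H=\R^2$, $A=B=0$, $K=0$ and $T=1$. There are bounded deterministic coefficients satisfying (A2) and (A4), with
\[
\vartheta_b(\delta)=c_b\,\delta\Big(1+\log\frac2\delta\Big),\qquad\vartheta_\sigma(\delta)^2=c_\sigma\delta^2\Big(\frac12+\log\frac2\delta\Big)\qquad(0<\delta\le2),
\]
and a filtered probability space with a scalar Wiener process, on which \eqref{psee} has two solutions starting from $0$. Here $c_*=1$.
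\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $\Pi_t$ be the metric projection onto the disc of radius $t$ about the origin. For $t>0$ set
\[
b(t,x)=\frac{c_b}t\,\Pi_t(x(t)),\qquad\sigma(t,x)=i\sqrt{\frac{c_\sigma}t}\;\Pi_t(x(t)).
\]
The moduli are obtained by integrating the bound $|\Pi_t(z)-\Pi_t(z')|\le\min\{|z-z'|,2t\}$. One solution is $x=0$.

Let $\Theta$ be uniform on $[0,2\pi)$ and independent of $w$, and put
\[
\phi(t)=\exp\Big(i\Theta-i\int_t^1\sqrt{c_\sigma/s}\,dw(s)\Big),\qquad0<t\le1 .
\]
For each $t$, the variable $\phi(t)$ is independent of $w$, and $\phi|_{(0,t]}$ is a function of $\phi(t)$ and $w|_{[0,t]}$. Hence $w$ is a Wiener process for the usual augmentation of the filtration generated by $(w,\phi)$. By It\^o's formula, $x(t)=t\phi(t)$ satisfies
\[
dx=\Big(1-\frac{c_\sigma}2\Big)\frac xt\,dt+i\sqrt{\frac{c_\sigma}t}\,x\,dw\qquad\text{on }(0,1].
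\]
Since $|x(t)|=t$, this is a second solution starting from $0$.
\end{proof}

For $c_\sigma=0$, the modulus above satisfies Osgood's condition $\int_{0+}d\delta/\vartheta_b(\delta)=\infty$. Osgood's criterion therefore fails for integrated moduli.

\section{Stochastic maximum principle}\label{sec:smp}

\subsection{Formulation of the control problem}

In this section $\mathbb F$ is the augmented filtration of $w$. Let $U$ be a convex subset of a separable Hilbert space $H_1$, and let $\mu$ be a finite measure on $[-K,0]$. The set $\mathcal U$ of admissible controls consists of the square integrable progressively measurable $U$-valued processes on $[-K,T]$ with a prescribed path on $[-K,0]$. For $u\in\mathcal U$ put $u_\mu(t)=\int_{[-K,0]}u(t+s)\mu(ds)$. We minimize $J(u)=y(0)$ subject to
\begin{equation}\label{system}
\left\{\begin{aligned}
dx(t)&=\big[Ax(t)+b(t,x,u_\mu(t))\big]dt+\big[Bx(t)+\sigma(t,x,u_\mu(t))\big]dw(t),\\
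-dy(t)&=f(t,x,y(t),z(t),u_\mu(t))dt-z(t)dw(t),\\
x&=\gamma\ \text{ on }[-K,0],\qquad y(T)=h(x).
\end{aligned}\right.
\end{equation}
For fixed $\omega$ we regard the coefficients as maps of the paths $x\in\cC$, $y\in C([0,T])$ and $z,v\in L^2(0,T)$. For instance, $b(x,v)$ denotes the function $t\mapsto b(t,x,v(t))$.

\begin{itemize}
\item[(H1)] The coefficients are jointly measurable. The functions $b,\sigma,f$ are progressive and non-anticipative in $x$, and $h$ is $\cF_T$-measurable. The maps $b,\sigma,f,h$ take values in $L^1(0,T;H)$, $L^2(0,T;\HS)$, $L^1(0,T)$ and $\R$, respectively, and their norms at the origin belong to $L^2(\Omega)$. They are $L$-Lipschitz in $(x,v)$ for the norm $|x|_\infty+\|v\|_{L^2}$. Moreover, $f(t,x,\cdot,\cdot,v)$ is $L$-Lipschitz.
\end{itemize}
Under (H1), the system \eqref{system} is well posed, by Theorem~\ref{thm:wp} and the theory of BSDEs with data in $L^2(\Omega;L^1(0,T))$ \cite{BDHPS}. Fix $\bar u\in\mathcal U$, with solution $(\bar x,\bar y,\bar z)$, and let $\bar v=\bar u_\mu$.

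\begin{itemize}
\item[(H2)] Almost surely, the four maps are G\^ateaux differentiable at $(\bar x,\bar y,\bar z,\bar v)$, with derivatives of the form
\[
b_x\hat x+b_v\hat v,\qquad\sigma_x\hat x+\sigma_v\hat v,\qquad f_x\hat x+f_y\hat y+f_z\hat z+f_v\hat v,\qquad h_x\hat x .
\]
Here $b_x,\sigma_x,f_x,h_x$ are linear maps on $\cC$, while $b_v,\sigma_v,f_y,f_z,f_v$ act pointwise in time as bounded, weakly progressively measurable processes.
\end{itemize}
By dominated convergence, these conditions follow from (H1)--(H4) of \cite{LSW} when $f$ and $h$ are square integrable at the origin.

\subsection{Variational equations}

As limits of difference quotients, $b_x$ and $\sigma_x$ are non-anticipative, have norm at most $L$, and preserve adaptedness. So $\mathbf G'=(b_x,0,\sigma_x)$ satisfies (A2)--(A3). For $g\in\cD$ let $Z^g\in\cX$ be the solution of
\[
Z^g=S(0,\mathbf G'Z^g+g).
\]
By Theorems~\ref{thm:apriori} and~\ref{thm:wp}, the map $g\mapsto Z^g$ is bounded and linear. Let $k$ solve $dk=f_yk\,dt+f_zk\,dw$ with $k(0)=1$, and define a bounded functional on $\cX$ by
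\[
\mathcal J(Z)=\E\Big[k(T)h_xZ+\int_0^Tk(t)(f_xZ)(t)dt\Big].
\]

\begin{lemma}\label{lem:var}
Assume (A1), (H1) and (H2). For $u\in\mathcal U$ put $\hat v=u_\mu-\bar v$ and $\hat x=Z^{(b_v\hat v,0,\sigma_v\hat v)}$. Then, as $\eps\downarrow0$,
\[
J(\bar u+\eps(u-\bar u))-J(\bar u)=\eps\Big(\mathcal J(\hat x)+\E\int_0^Tkf_v\hat v\,dt\Big)+o(\eps).
\]
\end{lemma}

\begin{proof}
Let $(x^\eps,y^\eps,z^\eps)$ correspond to the perturbed control. The process $\bar x+\eps\hat x$ solves the equation of $x^\eps$ with an additional forcing term. The first component of this term is
\[
b(\bar x,\bar v)+\eps(b_x\hat x+b_v\hat v)-b(\bar x+\eps\hat x,\bar v+\eps\hat v),
\]
the second is zero, and the third is the same expression for $\sigma$. By (H1), (H2) and dominated convergence, the forcing is $o(\eps)$ in $\cD$. Theorem~\ref{thm:apriori} gives $\|x^\eps-\bar x-\eps\hat x\|_\cX=o(\eps)$.

Let $(\hat y,\hat z)$ solve
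\[
-d\hat y=(f_x\hat x+f_y\hat y+f_z\hat z+f_v\hat v)dt-\hat z\,dw,\qquad\hat y(T)=h_x\hat x .
\]
By the same argument and the estimate for $x^\eps$, the pair $(\bar y+\eps\hat y,\bar z+\eps\hat z)$ solves the equation of $(y^\eps,z^\eps)$ up to errors of order $o(\eps)$. These are measured in $L^2(\Omega;L^1(0,T))$ for the generator and in $L^2(\Omega)$ for the terminal value. The standard BSDE estimate yields $y^\eps(0)=\bar y(0)+\eps\hat y(0)+o(\eps)$. It\^o's formula for $k\hat y$ identifies $\hat y(0)$ with the stated expression.
\end{proof}

\subsection{Adjoint equation and maximum principle}

Let $\cP$ be the space of pairs $(p,q)$ in $L^2_{\mathbb F}(0,T;V)\times L^2_{\mathbb F}(0,T;\HS)$ with $\operatorname{ess\,sup}_t\|p(t)\|_H\in L^2(\Omega)$. For $g\in\cD$ write
\[
\pair{(p,q)}{g}=\E\int_0^T\big[\langle g_1,p\rangle_H+\langle g_2,p\rangle_*+\langle g_3,q\rangle_{\HS}\big]dt .
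\]
To $(p,q)\in\cP$ we associate the random linear functional
\[
\Phi^{p,q}(Z)=\int_0^T\big[\langle b_xZ,p\rangle_H+\langle\sigma_xZ,q\rangle_{\HS}+k\,f_xZ\big]dt+k(T)h_xZ,\qquad Z\in\cC,
\]
whose norm belongs to $L^2(\Omega)$. By Singer's representation theorem \cite{He}, it is given by an $H$-valued measure $\nu$ whose total variation equals this norm.

Let $F$ be the dual predictable projection of $t\mapsto|\nu|((0,t])$. Then $F(T)\in L^2(\Omega)$; see \cite[Chapter VI]{DM}. For bounded predictable $Z$ we have $|\E\int_{(0,T]}\langle Z,d\nu\rangle|\le\E\int_{(0,T]}\|Z\|_HdF$. So this functional of $Z$ is represented by a predictable density $\zeta$ with $\|\zeta\|_H\le1$. The process $R^{p,q}(t)=\int_{(0,t]}\zeta\,dF$ then satisfies
\begin{equation}\label{proj}
\E\int_{(0,T]}\langle Z,dR^{p,q}\rangle_H=\E\,\Phi^{p,q}(Z)=\pair{(p,q)}{\mathbf G'Z}+\mathcal J(Z)
\end{equation}
for all $Z\in\cX$ vanishing on $[-K,0]$. The adjoint equation is
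\begin{equation}\label{adj}
p(t)=\int_{(t,T]}dR^{p,q}(s)+\int_t^T\big[A^*(s)p(s)+B^*(s)q(s)\big]ds-\int_t^Tq(s)dw(s),
\end{equation}
to hold in $V^*$ for almost all $(t,\omega)$. Under (H5) of \cite{LSW}, the integral term of $\Phi^{p,q}$ has a density in time, and \eqref{adj} becomes the adjoint equation of that paper. (Their $k$ is the negative of ours.)

\begin{theorem}\label{thm:adj}
Assume (A1), (H1) and (H2). Then \eqref{adj} has a unique solution $(p,q)\in\cP$, and
\begin{equation}\label{dual}
\pair{(p,q)}{g}=\mathcal J(Z^g),\qquad g\in\cD .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. A weak form.} We show that, for $(p,q)\in\cP$, equation \eqref{adj} is equivalent to
\begin{equation}\label{weak}
\pair{(p,q)}{g}=\E\int_{(0,T]}\langle S(0,g),dR^{p,q}\rangle_H,\qquad g\in\cD .
\end{equation}
Suppose that \eqref{adj} holds. Apply the polarized form of \eqref{ito} to $\langle p,Z\rangle_H$, where $Z=S(0,g)$. Since $Z$ is continuous, $Z(0)=0$ and $p(T)=0$, taking expectations gives \eqref{weak}.

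Conversely, assume \eqref{weak}, and put $W(t)=R^{p,q}(t)+\int_0^t(A^*p+B^*q)ds$. Let $a$ and $c$ be bounded progressive processes with values in $V$ and in the Hilbert--Schmidt operators from $Q^{1/2}(\mathcal K)$ to $V$. The process $Z=\int_0^\cdot a\,ds+\int_0^\cdot c\,dw$ equals $S(0,(a,-AZ,c-BZ))$. Hence
\[
\E\int_0^T\big[\langle a,p\rangle_H+\langle c,q\rangle_{\HS}\big]dt=\E\int_{(0,T]}\langle dW,Z\rangle_* .
\]
Taking $c=0$ and using Fubini's theorem, we get $p(t)=\E[W(T)-W(t)\,|\,\cF_t]$. If $a=0$, then $Z$ is a martingale, and the right-hand side equals $\E\langle W(T),Z(T)\rangle_*$. By martingale representation in $V^*$, it follows that $W(T)=\E W(T)+\int_0^Tq\,dw$. These two identities give \eqref{adj}.

\emph{Step 2. Uniqueness.} By \eqref{proj}, condition \eqref{weak} reads
\[
\pair{(p,q)}{g-\mathbf G'S(0,g)}=\mathcal J(S(0,g)),\qquad g\in\cD .
\]
By Theorem~\ref{thm:wp}, the map $g\mapsto\tilde g=g-\mathbf G'S(0,g)$ is a bijection of $\cD$, and $S(0,g)=Z^{\tilde g}$. So \eqref{weak} is equivalent to \eqref{dual}, which determines $(p,q)$.

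\emph{Step 3. Existence.} The Riesz theorem gives $p\in L^2_{\mathbb F}(0,T;V)$ and $q\in L^2_{\mathbb F}(0,T;\HS)$ satisfying \eqref{dual} whenever $g_1=0$. For $g_1\in L^2_{\mathbb F}(0,T;H)$ we have $Z^{(g_1,0,0)}=Z^{(0,g_1,0)}$. So \eqref{dual} also holds for such $g_1$, and
\[
\Big|\E\int_0^T\langle g_1,p\rangle_Hdt\Big|\le C\|g_1\|_{L^2(\Omega;L^1(0,T;H))}.
\]
By the Hahn--Banach theorem this functional extends, with the same bound, to $L^2([0,T]\times\Omega;H)$. Let $\pi$ represent the extension. Testing with processes concentrated, for each $\omega$, on the times at which $\|\pi\|_H$ is nearly maximal, we find $\operatorname{ess\,sup}_t\|\pi(t)\|_H\in L^2(\Omega)$. Since $p(t)=\E[\pi(t)\,|\,\cF_t]$, Doob's inequality gives $(p,q)\in\cP$. By density, \eqref{dual} holds on all of $\cD$.
\end{proof}

Define $H_v(t)=b_v(t)^*p(t)+\sigma_v(t)^*q(t)+k(t)f_v(t)$ for $t\le T$, and $H_v(t)=0$ for $t>T$.

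\begin{theorem}\label{thm:smp}
Assume (A1), (H1) and (H2), and let $\bar u$ be optimal. Then, for every $u\in U$,
\[
\Big\langle\E\Big[\int_{[-K,0]}H_v(t-s)\mu(ds)\,\Big|\,\cF_t\Big],\,u-\bar u(t)\Big\rangle_{H_1}\ge0
\]
for almost all $(t,\omega)\in[0,T]\times\Omega$.
\end{theorem}

\begin{proof}
Let $u'\in\mathcal U$. By Lemma~\ref{lem:var}, \eqref{dual} and Fubini's theorem,
\[
0\le\E\int_0^T\langle H_v(t),u'_\mu(t)-\bar v(t)\rangle dt=\E\int_0^T\Big\langle\int_{[-K,0]}H_v(t-s)\mu(ds),u'(t)-\bar u(t)\Big\rangle dt .
\]
Now take $u'$ equal to $u$ on an arbitrary progressive subset of $(0,T]\times\Omega$, and equal to $\bar u$ elsewhere.
\end{proof}

\section{Some examples}\label{sec:ex}

\subsection{Forward equations}

The first example shows that (A3) allows coefficients which are discontinuous in the path at fixed times.

\begin{example}\label{ex:clock}
Consider the internal clock $\theta(t,x)=t+|x|_{\infty,t}$. Let $\varphi:\R\to H$ be right-continuous and of bounded variation, and let $\psi:\R\to\HS$ be locally absolutely continuous with $\psi'\in L^2(\R)$. Put
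\[
b(t,x)=\varphi(\theta(t,x)),\qquad\sigma(t,x)=\psi(\theta(t,x)).
\]
The clock runs at speed at least $1$, so $\int_0^T\Psi(\theta(t,x))dt\le\int_\R\Psi(a)da$ for Borel $\Psi\ge0$. With $\delta=|x-x'|_\infty$, this gives
\begin{align*}
\int_0^T\|b(t,x)-b(t,x')\|dt&\le\int_\R|d\varphi|([a-\delta,a+\delta])\,da=2\delta\,|d\varphi|(\R),\\
\int_0^T\|\sigma(t,x)-\sigma(t,x')\|^2dt&\le\int_\R2\delta\int_{a-\delta}^{a+\delta}\|\psi'(s)\|^2ds\,da=4\delta^2\|\psi'\|^2_{L^2}.
\end{align*}
Thus Theorems~\ref{thm:apriori} and~\ref{thm:wp} apply.
\end{example}

\begin{example}\label{ex:picard}
Let $V=H=\R$, $A=B=0$, $K=0$, $T=1$ and $t_k=\frac12(1-2^{-k})$. For $k\ge1$ let $x_k$ equal $0$ on $[0,t_{k-1}]$ and $1$ on $[t_k,1]$, and be affine in between. Put
\[
\varphi_k(x)=\big(1-2|x-x_k|_{\infty,t_k}\big)^+ .
\]
Since $|x_j(t_j)-x_k(t_j)|=1$ for $j<k$, at most one $\varphi_k(x)$ is nonzero. Hence $\sum_k|\varphi_k(x)-\varphi_k(x')|\le4|x-x'|_\infty$, and the coefficients
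\[
b(t,x)=\sum_k\varphi_k(x)\dot x_{k+1}(t),\qquad\sigma(t,x)=\sum_k\varphi_k(x)\sqrt{\dot x_{k+1}(t)}
\]
satisfy (A2)--(A3) with $L=4$.

Taking $x=x_k$, $x'=0$ and $t=t_{k+1}$ in \eqref{gron} would give $F(t_{k+1})-F(t_{k-1})\ge1$ for every $k$. So \eqref{gron} holds for no finite $F$. The same pairs show that both Lipschitz constants are at least $1$ on every interval $[\frac12-h,\frac12]$. Finally, the Picard map of the equation $\dot x=b(t,x)$, $x(0)=0$, sends $x_k$ to $x_{k+1}$. Its iterates starting from $x_1$ therefore do not converge to the unique solution $x=0$.
\end{example}

\subsection{Anticipated backward equations}

Consider the scalar equation
\begin{equation}\label{absde}
p(t)=\xi+\int_t^T\E\big[g(s,p)\,|\,\cF_s\big]ds-\int_t^Tq(s)dw(s)
\end{equation}
in the filtration of a scalar Wiener process. As in \cite{LSW}, the generator $g$ need not be adapted. The backward analogue of \eqref{IL} is
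\begin{equation}\label{BL}
\int_t^T|g(s,p)-g(s,p')|ds\le L\sup_{s\in[t,T]}|p(s)-p'(s)|,\qquad t\in[0,T].
\end{equation}
We look for solutions with $\E\sup_t|p(t)|^2+\E\int_0^T|q|^2dt<\infty$. For square integrable data and $L<\frac12$, Doob's inequality gives a contraction; see \cite{CN} for general results with small constants. In contrast to Theorem~\ref{thm:wp}, the bound $\frac12$ cannot be increased.

\begin{example}\label{ex:back}
Let $L>\frac12$, and choose $\eps\in(0,1)$ with $e^{2L\eps}(1-\eps)>1$. Let $t_j=T(1-2^{-j})$ and $I_j=(t_{2j-1},t_{2j}]$. For $j\ge1$ take an event of probability $\eps$ determined by $w(t_{2j+1})-w(t_{2j})$, and let $n$ be the first index whose event occurs. The generator
\[
g(s,p)=a(s)p(s),\qquad a=L\,\I_{I_n}/|I_n|,
\]
satisfies \eqref{BL}. The process $\Gamma(t)=\int_0^t\E[a(s)|\cF_s]ds$ increases by $L\eps$ on each $I_j$ with $j\le n$, and is constant elsewhere.

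Let $M$ be the continuous martingale on $[0,T)$ with $M(t_{2j+1})=(1-\eps)^{-j}\I_{\{n>j\}}$. It vanishes from the time $t_{2n+1}<T$ on. Then $p=e^{-\Gamma}M$ solves \eqref{absde} with $\xi=0$, and $p(0)=1$.

To check integrability, put $\beta=e^{-L\eps}(1-\eps)^{-1}$. Then $\sup_tp(t)\le e^{L\eps}(1\vee\beta)^n$ and $\int_0^Tp\,d\Gamma\le L\eps n\sup_tp(t)$. Both are square integrable, since $n$ is geometric and $\beta^2(1-\eps)<1$. The equation then shows that $q$ is square integrable too. As $(0,0)$ is also a solution, uniqueness fails.
\end{example}

\begin{thebibliography}{99}

\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, in \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979, 90--115.

\bibitem{Be} B. Begun, A remark on almost extensions of Lipschitz functions, \emph{Israel J. Math.} 109 (1999), 151--155.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

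\bibitem{Ch} G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650.

\bibitem{CN} P. Cheridito and K. Nam, BSE's, BSDE's and fixed-point problems, \emph{Ann. Probab.} 45 (2017), 3795--3828.

\bibitem{CK} M. Christ and A. Kiselev, Maximal functions associated to filtrations, \emph{J. Funct. Anal.} 179 (2001), 409--425.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{Ge} S. Geiss, Sharp convex generalizations of stochastic Gronwall inequalities, \emph{J. Differential Equations} 392 (2024), 74--127.

\bibitem{GK} I. Gy\"ongy and N. V. Krylov, On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces, \emph{Stochastics} 6 (1982), 153--173.

\bibitem{He} W. Hensgen, A simple proof of Singer's representation theorem, \emph{Proc. Amer. Math. Soc.} 124 (1996), 3211--3212.

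\bibitem{HP} Y. Hu and S. Peng, Maximum principle for optimal control of stochastic system of functional type, \emph{Stochastic Anal. Appl.} 14 (1996), 283--301.

\bibitem{Is} H. Ishizaka, Weighted well-posedness and kernel stability for coercive evolution equations with measure-valued delays, arXiv:2602.19099.

\bibitem{IN} K. It\^o and M. Nisio, On stationary solutions of a stochastic differential equation, \emph{J. Math. Kyoto Univ.} 4 (1964), 1--75.

\bibitem{KPSTW} A. Kalauch, R. Picard, S. Siegmund, S. Trostorff and M. Waurick, A Hilbert space perspective on ordinary differential equations with memory term, arXiv:1204.2924.

\bibitem{KR} N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.

\bibitem{LSW} G. Liu, J. Song and M. Wang, Anticipated backward stochastic evolution equations and maximum principle for path-dependent systems in infinite dimensions, arXiv:2504.18798.

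\bibitem{MP} M. M\'etivier and J. Pellaumail, \emph{Stochastic Integration}, Academic Press, 1980.

\bibitem{Na} M. Nagumo, Eine hinreichende Bedingung f\"ur die Unit\"at der L\"osung von Differentialgleichungen erster Ordnung, \emph{Japan. J. Math.} 3 (1926), 107--112.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{RS} M.-K. von Renesse and M. Scheutzow, Existence and uniqueness of solutions of stochastic functional differential equations, arXiv:0812.1726.

\bibitem{Ro} M. Rosestolato, Path-dependent SDEs in Hilbert spaces, arXiv:1606.06321.

\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.

\bibitem{Zh} X. Zhang, On stochastic evolution equations with non-Lipschitz coefficients, arXiv:math/0703260.

\end{thebibliography}

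\end{document}
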